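# The least favourable informative cluster size and a sharp threshold for variable selection in high-dimensional longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Wang and Jiang (2025) proposed penalized weighted estimating equations for variable selection under informative cluster size, with a mean model imposed visit by visit. We study what can be achieved under such a model when the number of visits depends arbitrarily on the subject's data, including visits that are never observed. An example shows that the weighted equations can then be inconsistent. We find the least favourable informative size for testing a simple null with noninformative size, when the size law has finite support or, for i.i.d. visits, is geometric. Its likelihood ratio is a running minimum, and it gives a maximin test at every sample size. We then consider $s$-sparse linear regression with $n$ subjects, $p$ independent standard Gaussian covariates drawn afresh at each visit, and errors that are independent of the covariates, with variance at most $\sigma^2$ and bounded fourth moments. Every subject has at least $m_0$ visits, and at most a fraction $ht$ has fewer than $m_0+t$. If $\log n=o(\log p)$ and $s\log p=o(n)$, the signal strength needed for exact support recovery is
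$$a_*=\sigma\sqrt{\frac{2\log p}{n\,m_*}},\qquad m_*=\frac12\Big\{m_0+\sqrt{m_0^2+\frac{2\log p}{nh^2}}\Big\}.$$
The constant is sharp when $m_*\to\infty$ or $m_*/m_0\to1$, and is then attained in polynomial time. Otherwise the formula is correct up to a universal factor.

## 1 Introduction

A longitudinal study records a response and many covariates at repeated visits of each subject. Generalized estimating equations (GEEs; Liang and Zeger, 1986) fit a marginal mean to such data without a joint likelihood, and penalized GEEs extend this to high dimensions (Wang, Zhou and Qu, 2012).

These methods can fail when the number of visits is related to the outcomes, which is called informative cluster size (ICS). Ma, Wang and Jiang (2025) proposed a weighted GEE (WGEE) and a penalized version (PWGEE) for this situation. They impose the mean model at each visit, assume bounded cluster sizes, and give no model for the dependence between size and outcomes. They assert selection consistency when $s=o(n^{1/3})$, $s\log^3p=o(n)$ and the smallest signal is of larger order than $\max\{(s/n)^{1/2},n^{-1/2}\log p\}$, among other conditions.

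This article asks how far such a guarantee can be improved by any method. Under the Gaussian design and the growth conditions in the abstract, the threshold $a_*$ is the positive root of
$$m_0\frac{a^2}{\sigma^2}+\frac{a^4}{4h^2\sigma^4}=\frac{2\log p}{n}.\tag{1}$$
The first term comes from the visits that every subject makes. The second comes from all later visits together, and it is of fourth order in the signal.

The usual treatments of ICS are within-cluster resampling (Hoffman, Sen and Weinberg, 2001) and inverse-size weighting (Williamson, Datta and Satten, 2003). Chiang and Lee (2008) use the minimum cluster size to gain efficiency, and Nevalainen, Datta and Oja (2014) discuss the role of exchangeability. For independent and fully observed data, thresholds for support recovery are given by Butucea et al. (2018) and Ndaoud and Tsybakov (2020).

The closest model to ours is the realisable contamination of T. Ma et al. (2024), in which data from a given law go missing in an arbitrary way. They characterize the realisable laws by duality and derive minimax rates. Verchand et al. (2026) and Diakonikolas, Kane and Pittas (2026) study its computational limits in high dimensions. Kirichenko and Grünwald (2020) derive rates for a single sequence cut at an adversarial time. The general theory of least favourable pairs is due to Huber and Strassen (1973), and Kaido and Zhang (2019) apply it to models with unrestricted selection and finitely many outcomes. To our knowledge, neither the explicit least favourable law for truncated sequences nor the threshold (1) has been obtained before.

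Our contributions are as follows. First, the consistency theorem for the PWGEE needs an assumption that is not among its conditions (Proposition 1). Second, we construct the least favourable ICS exactly; for bounded sizes this allows any link function and any within-cluster dependence (Theorem 1). Third, when $m_*\to\infty$ or $m_*/m_0\to1$, every selector fails below $a_*$ (Theorem 2). Last, in the same regimes, a selector based on running minima succeeds above $a_*$ under arbitrary serial dependence of the errors (Theorem 3).

Section 2 gives the model, the least favourable size and the selector. Section 3 states the two bounds. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb I(\cdot)$ for an indicator, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Subjects are indexed by $i$, visits by $t$ and covariates by $j$. The support of $\beta$ is $S$. Limits are taken as $n\to\infty$, and $p,s,m_0,h$ may depend on $n$.

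## 2 Methodology

### 2.1 Problem Formulation

Subject $i$ has potential visits $(X_{it},Y_{it})$, $t\ge1$, with $X_{it}\in\mathbb R^p$ and
$$E(Y_{it}\mid X_{it})=\mu(X_{it}^T\beta)\quad\text{for every }t.\tag{2}$$
We observe the record $O_i$, consisting of the cluster size $M_i$ and the first $M_i$ visits. Subjects are i.i.d. The size may depend on all of the subject's potential visits.

Equation (2) is the mean model displayed by Ma, Wang and Jiang (2025). For the identity link and unit working variance, their estimating function is
$$\tilde\eta_i(b)=\sum_{k,l\le M_i}\tilde g_{i,kl}X_{ik}(Y_{il}-X_{il}^Tb).$$
Here $\tilde g_{i,kk}=g_{i,kk}/\sum_l g_{i,ll}$, where $(g_{i,kl})$ is the inverse working correlation. The off-diagonal entries are normalized by their sum and multiplied by random signs independent of the data.

**Proposition 1.** *Let the $X_{it}$ be i.i.d. $N(0,I_2)$ and let $Y_{it}=X_{it,1}+\epsilon_{it}$, $t=1,2$. The errors are jointly normal with mean zero, unit variances and any correlation in $[0,1)$, and are independent of the covariates. Given these variables, let $M_i=1$ with probability*
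$$\tfrac14+\tfrac12\,\mathbb I(Y_{i1}<0,\ X_{i1,2}<0),$$
*and let $M_i=2$ otherwise. For every working correlation, the second coordinate of $E\tilde\eta_i(\beta)$ is $1/(8\sqrt2\,\pi)$. Hence, if the tuning parameter tends to zero, no sequence of approximate PWGEE solutions is consistent for both $\beta$ and $S$.*

Here a patient tends not to return when the outcome and a biomarker are both low. The example satisfies Conditions (A1)–(A5) of that paper. The step that fails is in its Proposition 1, where the conditional mean of the $k$th visit's score given $M_i$ is replaced by that of the first visit. The replacement is valid if the observed visits are exchangeable given the size, but it does not follow from (2).

One could instead define $\beta$ through a visit drawn at random from those observed. Inverse-size weighting is then unbiased by definition, but the target is different. Our results concern the target in (2).

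### 2.2 The Least Favourable Cluster Size

Let $Q_0$ and $Q_1$ be two laws for one subject's sequence of visits, and let $\mathcal F_t$ be generated by the first $t$ visits. Assume that $Q_0$ and $Q_1$ are equivalent on each $\mathcal F_t$, with likelihood ratio $L_t=dQ_1/dQ_0$.

Fix a size law $(\pi_t)$ with support $\mathcal T\subseteq\{1,2,\ldots\}$. Let $P_0$ be the law of the record when the visits follow $Q_0$ and $M\sim(\pi_t)$ is independent of them. Write $E_0$ for expectation in this model. Let $\mathcal R$ be the set of all laws of the record when the visits follow $Q_1$ and $M\in\mathcal T$ depends on them arbitrarily.

We look for positive $\mathcal F_t$-measurable variables $\xi_t$ such that
$$\sum_{u\ge t}\pi_u\,E_0\Big(\min_{t\le r\le u}\xi_r\ \Big|\ \mathcal F_t\Big)=L_t,\tag{3}$$
where $t,r,u$ range over $\mathcal T$. This is a discrete form of the representation problem of Bank and El Karoui (2004).

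**Proposition 2.** *(i) If $\mathcal T$ is finite, (3) has a solution, found by backward recursion. If the visits are independent under both laws, then $\xi_t=\kappa_tL_t$ for constants $\kappa_t$.*

*(ii) Suppose that the visits are i.i.d. under both laws and that $\pi_{m_0+k}=(1-q)q^k$ for $k\ge0$, with $0<q<1$. Then $\xi_{m_0+k}=\kappa q^{-k}L_{m_0+k}$ solves (3), where*
$$W=\max_{0\le k\le M-m_0}\log\frac{q^kL_{m_0}}{L_{m_0+k}},\qquad \kappa=\frac1{E_0e^{-W}}.$$

**Theorem 1** (Least favourable size). *Let $(\xi_t)$ solve (3), and put*
$$\psi(O)=\min_{t\in\mathcal T,\ t\le M}\xi_t,\qquad dP^*=\psi\,dP_0 .$$

*(i) $P^*$ is a probability law and belongs to $\mathcal R$.*

*(ii) $P(\psi\le x)\le P^*(\psi\le x)$ for every $P\in\mathcal R$ and every $x$.*

*(iii) For every $n$ and $\alpha\in(0,1)$, the Neyman–Pearson test based on $\prod_{i\le n}\psi(O_i)$ maximizes the minimum power over $\{P^n:P\in\mathcal R\}$ among level-$\alpha$ tests of $P_0^n$.*

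A further visit can only lower $\psi$. Cutting a record short therefore cannot weaken the evidence against the null.

### 2.3 The Running-Minimum Selector

Now take the identity link. Let $\sigma$, $m_0$ and $h$ be the bounds in Conditions (C1) and (C2) below, and define
$$m(x)=\tfrac12\Big\{m_0+\sqrt{m_0^2+x^2/h^2}\Big\},\qquad a(x)=\frac{\sigma x}{\sqrt{m(x)}},\qquad \delta=\sqrt{\frac{2\log p}{n}}.$$
Thus $m_*=m(\delta)$ and $a_*=a(\delta)$. Put $\theta=m_0/m_*$, $\omega=\sqrt{1-\theta}$ and $H=m_*-m_0$. Since $m_*H=\delta^2/(4h^2)$,
$$\frac{m_0a_*^2}{\sigma^2}=\theta\delta^2,\qquad \frac{a_*^4}{4h^2\sigma^4}=\omega^2\delta^2,\qquad hH=\frac{\omega\delta}2.\tag{4}$$

The selector uses a Gaussian analogue of $\log\psi$. For a mesh $\Delta>0$, let
$$G_k(z_1,\ldots,z_k)=\min_{0\le l\le k}\ \sum_{b\le l}\big(\sqrt\Delta\,z_b+\Delta/2\big),\qquad G_0=0.$$

**Algorithm 1.** The inputs are $\sigma,m_0,h$ and constants $\gamma\in(0,1/2)$, $\Delta>0$ and $K\in\mathbb N$. Split the subjects into groups $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of sizes $n_1=n_3=\lfloor\gamma n\rfloor$ and $n_2=n-2n_1$.

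1. *Pilot.* Let $\tilde\beta$ be a minimizer, with at most $n_1$ nonzero entries, of
$$\frac1{2n_1}\sum_{i\in\mathcal I_1}(Y_{i1}-X_{i1}^Tb)^2+8\sigma\sqrt{\frac{\log p}{n_1}}\,\|b\|_1 .$$
Put $r_{it}=Y_{it}-X_{it}^T\tilde\beta$.

2. *Block scores.* For a block of visits, let $x$ hold the values of covariate $j$ and let $r$ hold the residuals. The block's score is $x^Tr/\|r\|$, where $r/\|r\|$ means a fixed unit vector if $r=0$. Let $Z_{0j}$ be the score of the single block formed by the first $m_0$ visits of all subjects in $\mathcal I_2$. With $B=\lfloor\Delta H\rfloor$, let $Z_{ij,b}$ be the score of visits $m_0+(b-1)B+1,\ldots,m_0+bB$ of subject $i$. Let $K_i=\min\{K,\lfloor(M_i-m_0)/B\rfloor\}$.

3. *Screening.* Compute $T_j=\max(T_j^+,T_j^-)$, where
$$T_j^\pm=\pm\sqrt\theta\,Z_{0j}+\frac{\omega}{\sqrt{n_2}}\sum_{i\in\mathcal I_2}G_{K_i}(\pm Z_{ij,1},\ldots,\pm Z_{ij,K_i}).$$
Omit the sum if $B=0$. Let $\mathcal C$ consist of the support of $\tilde\beta$ and the $3n$ indices with the largest $T_j$.

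4. *Confirmation.* Put $d=(4\log|\mathcal C|/n_3)^{1/2}$ and $B'=m_0+\lfloor d/h\rfloor$. Draw independent standard normal variables $\zeta_{it}$ and compute
$$U_j=\frac1{n_3}\sum_{i\in\mathcal I_3}\mathbb I(M_i\ge B')\ \mathrm{sgn}\sum_{t\le B'}X_{it,j}\big(r_{it}+X_{it,j}\tilde\beta_j+\sigma\zeta_{it}\big).$$
Output $\hat S=\{j\in\mathcal C:|U_j|>2d\}$.

The pilot on a separate subsample follows Ndaoud and Tsybakov (2020). Screening followed by confirmation on fresh data follows Wasserman and Roeder (2009). The sharp constant comes from step 3.

## 3 Asymptotic Results

We use the following conditions.

**(C1)** $Y_{it}=X_{it}^T\beta+\epsilon_{it}$. The $X_{it}$ are i.i.d. $N(0,I_p)$ and independent of the errors. Also $E\epsilon_{it}=0$, $E\epsilon_{it}^2\le\sigma^2$ and $E\epsilon_{it}^4\le c_0\sigma^4$ for a fixed $c_0\ge3$.

**(C2)** For an integer $m_0\ge1$ and $h\in(0,1]$, we have $P(M_i<m_0+t)\le ht$ for $t=0,1,2,\ldots$

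**(C3)** $|S|\le s$, where $s\ge1$, and $|\beta_j|\ge a$ for $j\in S$.

**(C4)** $\log n=o(\log p)$ and $s\log p=o(n)$.

**(C5)** Either $m_*\to\infty$ or $m_*/m_0\to1$.

Let $\mathcal P_n(a)$ be the class of laws that satisfy (C1)–(C3).

**Discussion of the conditions.** Condition (C1) allows any dependence among a subject's errors. Condition (C2) restricts only the marginal law of the size, which is observable, and does not require bounded sizes. Condition (C4) allows $p=\exp(n^c)$ for any $c\in(0,1)$, with $s=o(n^{1-c})$. Condition (C5) holds whenever $h$ is fixed and $\log p=o(n)$. Up to subsequences, it excludes only the case where $m_0$ is bounded and $h\asymp\delta$.

**Theorem 2** (Lower bound). *Suppose that $p\to\infty$, $\log p=o(n)$ and (C5) holds. For every $\eta\in(0,1)$,*
$$\inf_{\hat S}\ \sup_{P\in\mathcal P_n((1-\eta)a_*)}P(\hat S\ne S)\to1,$$
*where the infimum is over all selectors, randomized or not. This holds already on the subclass with one nonzero coefficient, i.i.d. $N(0,\sigma^2)$ errors and $M_i\le m_0+1/h$. Without (C5), it holds with $a_*/3$ in place of $(1-\eta)a_*$.*

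**Theorem 3** (Upper bound). *Suppose that (C4) and (C5) hold. For every $\eta>0$ there are $\gamma,\Delta,K$, depending only on $\eta$, such that Algorithm 1 satisfies*
$$\sup_{P\in\mathcal P_n((1+\eta)a_*)}P(\hat S\ne S)\to0.$$
*Without (C5), steps 1 and 4 with $\gamma=1/3$ and $\mathcal C=\{1,\ldots,p\}$ achieve this on $\mathcal P_n(Ca_*)$ for a universal constant $C$.*

**Remark 1.** Under (C4) and (C5), the minimax error probability falls from one to zero at $a_*$. The lower bound holds even if the error law and the size of the signal are known. Algorithm 1 uses neither of these, and it does not use $s$.

**Remark 2.** If $m_0$ and $h$ are fixed, then $a_*\sim\sigma\{2\log p/(nm_0)\}^{1/2}$, and the lower bound uses bounded clusters. Under (C1)–(C4), the signal requirement of Ma, Wang and Jiang (2025) can therefore be lowered by a factor of order at least $\sqrt{\log p}$. No choice of weights, penalty or working correlation can go below $a_*$. In this regime the visits after the first $m_0$ do not improve even the constant.

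## 4 Examples

**Example 1** (Two visits). Let $\mathcal T=\{1,2\}$, let the visits be independent, and put $\ell=L_2/L_1$. Equation (3) gives $\xi_2=L_2/\pi_2$ and $\xi_1=\kappa_1L_1$, where
$$\pi_1\kappa_1+E_0\min(\pi_2\kappa_1,\ell)=1 .$$
Thus $\psi=\kappa_1L_1$ if $M=1$, and $\psi=L_1\min(\kappa_1,\ell/\pi_2)$ if $M=2$. The maximin test uses the first visit in full. It caps the evidence from the second visit and scores a missing second visit at the cap.

**Example 2** (Short follow-up). The simulations of Ma, Wang and Jiang (2025) use sizes $2,4,15$ with probabilities $9/16,3/8,1/16$. This law satisfies (C2) with $m_0=2$ and $h=9/16$. At their values $n=200$ and $p=500$, the formula gives $m_*\approx2.02$. By comparison, the harmonic mean size is $2.64$ and the mean size is $3.56$.

**Example 3** (Long follow-up). Let $m_0=1$ and $h=o(\delta)$. Then
$$m_*\sim\frac{\delta}{2h},\qquad a_*\sim\sigma h^{1/2}\Big(\frac{8\log p}{n}\Big)^{1/4}.$$
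Condition (C2) forces $EM_i\ge1/(2h)$, so $m_*$ is a vanishing fraction of the mean size. Halving the threshold requires sixteen times as many subjects.

**Example 4** (Both terms matter). If $m_0\to\infty$ and $\delta/(hm_0)\to c\in(0,\infty)$, the later visits multiply the effective cluster size $m_0$ by $(1+\sqrt{1+c^2})/2$ in the limit.

## 5 Discussion

When the visits are not exchangeable given their number, inverse-size weighting need not remove the effect of ICS. The worst case is described by a running minimum of rescaled likelihood ratios, and the same structure yields a selector that attains the threshold.

The results have limits. Theorems 2 and 3 concern the linear model with independent Gaussian covariates. We have not found the sharp constant when $m_0$ is bounded and $h\asymp\delta$, or when $p$ is polynomial in $n$. Finally, the least favourable size depends on unobserved visits. Assumptions that exclude it, such as missingness at random or exchangeability given the size, may permit a smaller threshold.

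## Appendix: Proofs

### A.1 Proof of Proposition 1

The inverse of a $2\times2$ correlation matrix has equal diagonal entries, so $\tilde g_{i,kk}=1/M_i$. The off-diagonal terms have mean zero because of the random signs. In the second coordinate, the second visit also contributes mean zero, because $X_{i2,2}$ is independent of $(\epsilon_{i2},M_i)$. Since $1/M_i=\frac12+\frac12\mathbb I(M_i=1)$, that coordinate has mean
$$\tfrac14E\{X_{i1,2}\mathbb I(X_{i1,2}<0)\}\,E\{\epsilon_{i1}\mathbb I(Y_{i1}<0)\}=\frac14\cdot\frac1{\sqrt{2\pi}}\cdot\frac1{2\sqrt\pi}=\frac1{8\sqrt2\,\pi}.$$
The function $\tilde\eta_i$ is affine with integrable coefficients. Hence the second coordinate of $n^{-1}\sum_i\tilde\eta_i(\hat\beta)$ converges to this value whenever $\hat\beta\to\beta$ in probability. An approximate PWGEE solution with $\hat\beta_2=0$ requires that coordinate to be bounded by a constant times the tuning parameter, which is a contradiction.

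Conditions (A1)–(A5) of that paper hold with the SCAD penalty and tuning parameter $n^{-1/4}$. Both sizes have conditional probability in $[1/4,3/4]$, which gives the conditional exponential moment in (A4). The Jacobian in (A2) equals one. The other requirements are immediate for a Gaussian linear model of fixed dimension. ∎

### A.2 Proofs of Proposition 2 and Theorem 1

Except in Proposition 2(ii), we merge the visits between successive points of $\mathcal T$, so that $\mathcal T$ is $\{1,\ldots,t_{\max}\}$ or $\{1,2,\ldots\}$.

*Proof of Proposition 2.* (i) Start with $\xi_{t_{\max}}=L_{t_{\max}}/\pi_{t_{\max}}$. Given $\xi_r$ for $r>t$, use a regular conditional law to define
$$x\mapsto\pi_tx+\sum_{u>t}\pi_uE_0\{\min(x,\xi_{t+1},\ldots,\xi_u)\mid\mathcal F_t\}.$$
This map is continuous and increases strictly from $0$ to $\infty$. Let $\xi_t$ be the point at which it equals $L_t$. For independent visits, $(L_r/L_t)_{r>t}$ is independent of $\mathcal F_t$. By induction, the equation for $\xi_t/L_t$ is then deterministic.

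(ii) At $t=m_0+k$, the left side of (3) equals
$$\kappa L_t\sum_{l\ge0}(1-q)q^l\,E_0\min_{0\le r\le l}\frac{q^{-r}L_{t+r}}{L_t}=\kappa L_tE_0e^{-W}=L_t.\qquad∎$$

*Proof of Theorem 1.* Put
$$\psi_t=\min_{r\le t}\xi_r,\qquad f_t=\pi_t\psi_t,\qquad A_t=\sum_{u\ge t}E_0(f_u\mid\mathcal F_t).$$
Under $P^*$, the first $t$ visits have sub-density $f_t$ on $\{M=t\}$ and $A_t$ on $\{M\ge t\}$, relative to $Q_0$. By (3),
$$A_t\le L_t,\quad\text{with equality on }\{\psi_t=\xi_t\}.\tag{5}$$
In particular $A_1=L_1$, so $P^*$ has total mass one.

(i) Let $D_t=L_t-A_t\ge0$. Then $D_1=0$ and $E_0(D_{t+1}\mid\mathcal F_t)=D_t+f_t>0$. Draw a record from $P^*$ and complete it one visit at a time. For $t\ge M$, draw visit $t+1$ from its conditional law under $Q_0$, reweighted by the density $D_{t+1}/(D_t+f_t)$. If $\mathcal T$ is finite, use the conditional law under $Q_1$ after visit $t_{\max}$.

We claim that the first $t$ visits have sub-density $D_t$ on $\{M<t\}$. This is true for $t=1$. If it is true for $t$, the sub-density on $\{M\le t\}$ is $D_t+f_t$, and the next draw turns it into $D_{t+1}$.

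The first $t$ visits therefore have density $D_t+A_t=L_t$ for every $t$. The completed sequence has law $Q_1$, so $P^*\in\mathcal R$.

(ii) Let $\tau=\inf\{t:\xi_t\le x\}$, so that $\{\psi\le x\}=\{\tau\le M\}$. Every $P\in\mathcal R$ satisfies $P(\psi\le x)\le Q_1(\tau<\infty)$. On $\{\tau=t\}$ we have $\psi_t=\xi_t$. Hence (5) gives
$$P^*(\psi\le x)=\sum_tE_0\{A_t\mathbb I(\tau=t)\}=\sum_tE_0\{L_t\mathbb I(\tau=t)\}=Q_1(\tau<\infty).$$

(iii) The test is nondecreasing in each $\psi(O_i)$. By (i) and (ii), its minimum power is attained at $P^*$. By the Neyman–Pearson lemma, no level-$\alpha$ test has greater power there. ∎

### A.3 Proof of Theorem 2

Take $\sigma=1$ and set
$$a=(1-\eta)a_*,\quad \rho=\frac a{\sqrt{1+a^2}},\quad h'=(1-\eta)h,\quad q=1-h',\quad w=\frac{\rho^2}{2h'},\quad v=w+\rho .$$
By (4),
$$m_0\rho^2+w^2\le(1-\eta)^2\delta^2,\qquad \rho^2\le\delta^2/m_*,\qquad w\le\omega\delta .\tag{6}$$
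In particular $v\le2\delta\to0$.

*Step 1: the hypotheses.* Under $Q_j$, $1\le j\le p$, the visits follow (C1) with i.i.d. $N(0,1)$ errors and the single nonzero coefficient $\beta_j=a$. Under the reference law $Q_0$, the visits are i.i.d. with $Y\sim N(0,1+a^2)$ independent of $X\sim N(0,I_p)$.

Let $x$ be covariate $j$ and let $y=Y/\sqrt{1+a^2}$. The likelihood ratio $\ell$ of one visit satisfies
$$\log\ell=-\tfrac12\log(1-\rho^2)+\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)}.\tag{7}$$
Integrating in the coordinates $(x\pm y)/\sqrt2$ gives
$$E_0\ell^{1-g}=(1-\rho^2)^{g/2}(1-\rho^2g^2)^{-1/2},\qquad |g|\rho<1.\tag{8}$$
Apply Proposition 2(ii) and Theorem 1(i) to the pair $(Q_0,Q_j)$. This gives a size mechanism under $Q_j$ whose record has law $P_j$ with
$$\frac{dP_j}{dP_0}=\psi^{(j)}=\kappa L_{m_0}e^{-W}.$$
The law $P_0$ is the same for all $j$. By symmetry, the moments below do not depend on $j$.

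*Step 2: the tail of $W$.* Let $\Sigma_k=\log(q^kL_{m_0}/L_{m_0+k})$. For $1<g<1/\rho$, consider the process $\mathbb I(M-m_0\ge k)e^{(g-1)\Sigma_k}$ under the null. It starts at one, and at each step its conditional mean is multiplied by
$$\phi(g)=q^gE_0\ell^{1-g}\le e^{-h'g}(1-\rho^2g^2)^{-1/2}.$$
Take $g=1/v$ and put $z=\rho g\in(0,1)$. Then
$$2h'g=\frac{z^2}{1-z}\ge\frac{z^2}{1-z^2}\ge-\log(1-z^2),$$
so $\phi(g)\le1$. The maximal inequality for nonnegative supermartingales gives the Lundberg-type bound
$$P_0(W>x)\le e^{-(1/v-1)x},\qquad E_0W^k\le k!\,\{v/(1-v)\}^k.\tag{9}$$

It follows that $\kappa=1+O(v)$. Since $W\ge0$, we have $P_j(M=m_0+k)\le\kappa h'\le h$ for all $k$ and all large $n$. Thus (C2) holds.

*Step 3: the variance of $W$.* We show that, under (C5),
$$\mathrm{Var}_0W\le w^2+o(\delta^2).\tag{10}$$
By passing to subsequences, assume that $w/\rho$ has a limit in $[0,\infty]$.

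Suppose first that $w/\rho\to\infty$. Then $h'\to0$ and $\rho^2=2h'w=o(h')$. By (7), the steps of $\Sigma$ have mean $-h'\{1+o(1)\}$, variance $\rho^2\{1+o(1)\}$ and fourth central moment $O(\rho^4)$. Put $\nu=w^2/\rho^2$. The functional central limit theorem shows that $\Sigma_{\lfloor u\nu\rfloor}/w$ converges in law on compact intervals to $\mathbb B(u)-u/2$, where $\mathbb B$ is a Brownian motion. Since $h'\nu=w/2\to0$, we also have $(M-m_0)/\nu\to\infty$ in probability.

The variable $\sup_{u\ge0}\{\mathbb B(u)-u/2\}$ is standard exponential. Fatou's lemma therefore gives $\liminf E_0W/w\ge1$. By (9), $E_0W^2\le\{2+o(1)\}w^2$, and (10) follows.

Suppose next that $w/\rho\to0$. Then $h'/\rho\to\infty$, so $\phi\{1/(2\rho)\}\to0$. Markov's inequality gives
$$P_0(W>0)\le\sum_{k\ge1}\phi\{1/(2\rho)\}^k\to0.$$
By (9) and the Cauchy–Schwarz inequality, $E_0W^2=o(v^2)=o(\delta^2)$.

In the remaining case $w\asymp\rho$, so (9) gives $E_0W^2=O\{\min(w^2,\rho^2)\}$. This is $o(\delta^2)$ by (6) and (C5).

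*Step 4: conclusion.* The variables $L_{m_0}$ and $W$ are independent under $P_0$, and hence under $P_j$. By (8), $\log L_{m_0}$ has mean $-\frac{m_0}2\log(1-\rho^2)$ and variance $m_0\rho^2$ under $P_j$. A Taylor expansion, with remainders controlled by (9), gives
$$E_j\log(\kappa e^{-W})=\log\kappa-\kappa E_0(We^{-W})=\tfrac12\mathrm{Var}_0W+O(v^3).$$
Also $\mathrm{Var}_jW\le\kappa E_0W^2=O(\delta^2)$. By (6) and (10),
$$E_j\log\psi^{(j)}\le\{(1-\eta)^2+o(1)\}\frac{\delta^2}2,\qquad \mathrm{Var}_j\log\psi^{(j)}=O(\delta^2).$$

Since $n\delta^2/2=\log p$, Chebyshev's inequality shows that $\prod_i\psi^{(j)}(O_i)\le p^{1-\eta}$ with $P_j^n$-probability tending to one. For any selector,
$$\frac1p\sum_jP_j^n(\hat S=\{j\})\le o(1)+p^{-\eta}\sum_jP_0^n(\hat S=\{j\})\le o(1)+p^{-\eta}.$$

Replacing $M$ by $\min(M,m_0+\lfloor1/h\rfloor)$ preserves (C2). The new record is a function of the old one, so the bound also holds for the capped sizes.

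Without (C5), take $\eta=2/3$. By (6) and (9),
$$m_0\rho^2+\mathrm{Var}_0W\le\{5+o(1)\}(m_0\rho^2+w^2)\le\{5/9+o(1)\}\delta^2.$$
Step 4 then applies with $p^{2/3}$ in place of $p^{1-\eta}$. ∎

### A.4 Three lemmas

Let $N=(N_1,\ldots,N_K)$ be a standard normal vector. Let $\mu_k=EG_k(N_1,\ldots,N_k)$, and let $J\in\{0,\ldots,K\}$ be the almost surely unique index that attains the minimum in $G_K(N)$. Define
$$v_0=\mathrm{Var}\,G_K(N),\qquad g_0=\Delta\,EJ,\qquad l_0=\Delta\sum_{k=1}^Kk(\mu_{k-1}-\mu_k).$$

**Lemma 1.** *The constants $\Delta$ and $K$ can be chosen so that $(v_0,g_0,l_0)$ is arbitrarily close to $(1,2,2)$.*

*Proof.* Realize the partial sums as $C_k=\mathbb B(k\Delta)+k\Delta/2$. Let $\Delta\to0$ with $K\Delta$ fixed, and then let $K\Delta\to\infty$. The variable $-G_K(N)\ge0$ converges to, and is dominated by, the standard exponential variable $-\inf_{u\ge0}\{\mathbb B(u)+u/2\}$. Hence $v_0\to1$.

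Kac's identity (see Spitzer, 1956) states that a random walk with i.i.d. integrable steps satisfies
$$E\min_{0\le l\le k}C_l=-\sum_{l=1}^k\frac{EC_l^-}{l}.$$
It gives $l_0=\Delta\sum_{k\le K}EC_k^-$. Adding $x$ to every step and differentiating the identity at $x=0$ gives $EJ=\sum_{k\le K}P(C_k<0)$. Thus $g_0$ and $l_0$ are Riemann sums, and their limits are
$$\int_0^\infty P(\sqrt uN_1>u/2)\,du=4E(N_1^+)^2=2,\qquad \int_0^\infty E(\sqrt uN_1-u/2)^+du=\tfrac43E(N_1^+)^4=2.\qquad∎$$

**Lemma 2.** *Let $x,e$ be vectors and let $r=e+bx\ne0$ with $b>0$. Put $\hat e=e/\|e\|$, taken to be a fixed unit vector if $e=0$, and put $N=x^T\hat e$. For every $u\ge0$ with $u\|e\|\le b$,*
$$\frac{x^Tr}{\|r\|}\ge N+\frac{u(\|x\|^2-N^2)}{(1+u\|x\|)^3}\ge N .$$

*Proof.* The claim is immediate if $x$ is parallel to $\hat e$. Otherwise let $z(u)=x^T(\hat e+ux)/\|\hat e+ux\|$. Then $z(0)=N$ and
$$z'(u)=\frac{\|x\|^2-N^2}{\|\hat e+ux\|^3}\ge\frac{\|x\|^2-N^2}{(1+u\|x\|)^3}.$$
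The left side of the claim is $z(b/\|e\|)$, with $z(\infty)=\|x\|$. Integrating $z'$ proves the result. ∎

**Lemma 3.** *Let $x,\zeta\sim N(0,I_k)$ and $e$ be independent, with $E\|e\|^2\le2k$. Put $\varsigma(b)=E\,\mathrm{sgn}\{x^T(bx+e+\zeta)\}$. Then $\varsigma(0)=0$ and $|\varsigma(b)|\ge c_1\min(1,|b|\sqrt k)$ for a universal $c_1>0$.*

*Proof.* Let $\hat x=x/\|x\|$. The variables $\|x\|$, $\hat x^Te$ and $\hat x^T\zeta$ are independent. The second is symmetric with second moment at most 2, and the third is standard normal. Hence
$$|\varsigma(b)|=P\big(|\hat x^Te+\hat x^T\zeta|<|b|\,\|x\|\big).$$
Chebyshev's inequality gives $P(|\hat x^Te|\le2)\ge1/2$. The Paley–Zygmund inequality gives $P(\|x\|\ge\sqrt k/2)\ge3/16$. The normal density is bounded below on $[-3,3]$, which proves the claim. ∎

### A.5 Proof of Theorem 3

Take $\sigma=1$ and $a=(1+\eta)a_*$. By Lemma 1, choose $\Delta$ and $K$, and then $\gamma$, so that
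$$v_0<1+\eta/4,\qquad (1+\eta)g_0-l_0/2\ge1+\eta,\qquad \sqrt{1-2\gamma}\,(1+\eta)\ge1+\eta/2.\tag{11}$$

Fix an arbitrary sequence of laws in $\mathcal P_n(a)$. By passing to subsequences, assume that $\omega$ converges. If its limit is positive, (C5) gives $H=\omega^2m_*\to\infty$, so $B\to\infty$. Thus $B=0$ can recur only if $\omega\to0$, and in that case the argument below applies with all terms involving $G_k$ deleted.

In the analysis we define residuals and scores on all potential visits, whether observed or not.

*Step 1: the pilot.* By Chebyshev's inequality, $\sum_{\mathcal I_1}\epsilon_{i1}^2\le2n_1$ with probability tending to one. On that event, a Gaussian union bound shows that
$$\max_j\Big|n_1^{-1}\sum_{i\in\mathcal I_1}X_{i1,j}\epsilon_{i1}\Big|$$
is at most half of the penalty level $\lambda=8(\log p/n_1)^{1/2}$, with probability tending to one.

We use two results from Wainwright (2019). By Theorem 7.16, a standard Gaussian design satisfies the restricted eigenvalue condition with a universal constant $c>0$, with probability tending to one, when $s\log p=o(n_1)$. By Theorem 7.13, this condition and the preceding noise bound imply $\|\tilde\beta-\beta\|\le3\sqrt s\,\lambda/c$.

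We may therefore condition on $\mathcal I_1$ and assume $\|\tilde\beta-\beta\|\le\iota$ for a deterministic $\iota\to0$. Let $\tilde S$ be the support of $\tilde\beta$, and put
$$\bar\mu=\frac\omega{\sqrt{n_2}}\sum_{i\in\mathcal I_2}\mu_{K_i}.$$
Say that $j$ *passes* if $T_j-\bar\mu>(1+\eta/4)\sqrt{2\log p}$.

*Step 2: at most $3n$ indices pass.* The covariates outside $S\cup\tilde S$ are independent of the residuals. Their scores are therefore i.i.d. standard normal across blocks and covariates. The $K_i$ may depend on these scores, so we use a union bound over their possible values.

Replace $(K_i)$ in $T_j$ and $\bar\mu$ by a fixed vector in $\{0,\ldots,K\}^{n_2}$ with at most $\sqrt\delta\,n_2$ entries below $K$. Each $G_k$ is Lipschitz, so as $y\to0$,
$$\log E\exp[y\{G_k(N_1,\ldots,N_k)-\mu_k\}]=\tfrac12y^2\,\mathrm{Var}\,G_k+O(|y|^3).$$
For $j\notin S\cup\tilde S$, the log moment generating function of $T_j^\pm-\bar\mu$ at $\sqrt{2\log p}$ is therefore
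$$\{\theta+\omega^2v_0+o(1)\}\log p\le(1+\eta/4)\log p .$$
By Markov's inequality, each such $j$ passes with probability at most $2/p$, independently of the others. The probability that $n$ or more of them pass is at most $2^n/n!$. Summing over the fixed vectors gives at most $\{2(K+1)\}^n/n!\to0$.

By (C2) and (4), $P(K_i<K)\le hKB=O(\delta)$. By Markov's inequality, the realized $(K_i)$ is among the vectors considered, with probability tending to one. At most $n+s+n_1\le3n$ indices then pass.

*Step 3: every $j\in S\setminus\tilde S$ passes.* By symmetry take $\beta_j\ge a$. Write $r_{it}=\beta_jX_{it,j}+e_{it}$. The array $e$ is independent of covariate $j$, and $Ee_{it}^2\le1+\iota^2$. Also $\beta_j\le\iota$, because $\tilde\beta_j=0$. All error terms below are uniform over the at most $n$ such indices.

Consider first the initial block, of size $B_0=n_2m_0$, in the notation of Lemma 2. The quantity $\|r\|^2/B_0$ is an average over independent subjects, with means at most $1+\iota^2$ and bounded variances. It is therefore at most $1+o_P(1)$. Gaussian tail bounds give $\|x\|^2/B_0=1+o_P(1)$ and $N=O_P(\sqrt{\log n})$. Hence
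$$\|e\|\le\|r\|+\iota\|x\|\le\{1+o_P(1)\}\sqrt{B_0}.$$
Apply Lemma 2 with $u=a/\max(\|e\|,\sqrt{B_0})$. By (4) and $\log n=o(n\delta^2)$,
$$\sqrt\theta\,Z_{0j}\ge\sqrt{n_2}\,\delta\,\{(1+\eta)\theta-o_P(1)\}.\tag{12}$$

Now consider the later blocks. Let $Z_i=(Z_{ij,1},\ldots,Z_{ij,K})$, and let $N_i$ be the vector of the corresponding variables $N$ in Lemma 2. Then $N_i$ is standard normal and independent of $e$, and $Z_i\ge N_i$ coordinatewise. Since $G_K$ is nondecreasing in each argument,
$$\Gamma_i=\min\{1,\ G_K(Z_i)-G_K(N_i)\}\in[0,1].$$
A minimum over fewer terms is larger, so $G_{K_i}\ge G_K$ whatever the size is. Therefore
$$G_{K_i}(Z_{ij,1},\ldots,Z_{ij,K_i})-\mu_{K_i}\ \ge\ \{G_K(N_i)-\mu_K\}+\Gamma_i-(\mu_{K_i}-\mu_K).\tag{13}$$

The first term on the right is centred and sub-Gaussian, and the other two are bounded. The sum of the right side over $\mathcal I_2$ is thus within $O_P(\sqrt{n\log n})=o_P(n\delta)$ of its mean. By (C2) and (4),
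$$E(\mu_{K_i}-\mu_K)=\sum_{k=1}^K(\mu_{k-1}-\mu_k)P(M_i<m_0+kB)\le l_0hH=\tfrac12l_0\omega\delta.\tag{14}$$

We next show that
$$E\Gamma_i\ge\{(1+\eta)g_0\omega-o(1)\}\delta.\tag{15}$$
This is trivial if $\omega\to0$. Otherwise $B\to\infty$ and $a\sqrt B\sim(1+\eta)\omega\delta\sqrt\Delta\to0$.

Fix $c\in(0,1)$. Let $e_b$ be the part of $e$ in block $b$ of subject $i$, and put $R_b=(c^2+\|e_b\|^2/B)^{-1/2}\le1/c$. Jensen's inequality gives $ER_b\ge(1+c^2+\iota^2)^{-1/2}$.

Apply Lemma 2 with $u=aR_b/\sqrt B$. In each block, $(\|x\|^2-N^2)/B\to1$ and $u\|x\|\to0$ in probability. Hence, with probability tending to one,
$$Z_{ij,b}\ge N_{i,b}+(1-c)a\sqrt B\,R_b\qquad\text{for all }b\le K.$$
The added terms tend to zero uniformly. With probability tending to one, adding them to $N_i$ does not change the minimizing index $J$. On the intersection of these two events, for large $n$,
$$\Gamma_i\ge(1-c)a\sqrt{B\Delta}\sum_{b\le J}R_b .$$
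The sum is at most $K/c$, and $J$ is independent of $(R_b)$. Since $\Gamma_i\ge0$ always,
$$E\Gamma_i\ge(1+\eta)\omega\delta\Big\{\frac{(1-c)g_0}{\sqrt{1+c^2}}-o(1)\Big\}.$$
As $c$ is arbitrary, (15) follows.

Combining (11)–(15),
$$T_j-\bar\mu\ge\sqrt{n_2}\,\delta\Big[(1+\eta)\theta+\omega^2\{(1+\eta)g_0-l_0/2\}-o_P(1)\Big]\ge\{1+\eta/2-o_P(1)\}\sqrt{2\log p}.$$
Thus every $j\in S\setminus\tilde S$ passes. The passing level is the same for all indices, so Step 2 places these indices among the $3n$ largest. Hence $S\subseteq\mathcal C$ with probability tending to one.

*Step 4: confirmation.* Condition on $\mathcal I_1$ and $\mathcal I_2$. The sign in $U_j$ has the form in Lemma 3, with $b=\beta_j$ and $k=B'$. Call its mean $\varsigma_j$. By (C2), $P(M_i<B')\le d$, so $|EU_j-\varsigma_j|\le d$. Hoeffding's inequality gives
$$\max_{j\in\mathcal C}|U_j-\varsigma_j|\le2d$$
with probability at least $1-2/|\mathcal C|$. On this event no zero coefficient is selected. Every $j\in S\cap\mathcal C$ is selected provided that $c_1\min(1,a\sqrt{B'})>4d$.

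We have $B'\ge\max(m_0,d/h)$, so $m(d)\le m_0+d/(2h)\le2B'$. Since $d\to0$, the last requirement holds for large $n$ whenever
$$a\ge(6/c_1)\,a(d).\tag{16}$$
Because $3n\le|\mathcal C|\le4n$, Condition (C4) gives $d/\delta\to0$. The ratio $m(x)/x$ is nonincreasing, so $a(d)\le\sqrt{d/\delta}\,a_*=o(a_*)$. Thus (16) holds, which proves the first assertion.

For the second assertion only Steps 1 and 4 are needed, and neither uses (C5). With $\gamma=1/3$ and $|\mathcal C|=p$, we have $\delta\le d\le3\delta$ for large $n$. Since $m$ is increasing, $a(d)\le3a_*$. Hence (16) holds for $a=Ca_*$ with $C=18/c_1$. ∎

## References

Bank, P. and El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. *Annals of Probability* 32, 1030–1067.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics* 46, 1837–1875.

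Chiang, C.-T. and Lee, K.-Y. (2008). Efficient estimation methods for informative cluster size data. *Statistica Sinica* 18, 121–133.

Diakonikolas, I., Kane, D. M. and Pittas, T. (2026). High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.

Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. *Biometrika* 88, 1121–1134.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics* 1, 251–263.

Kaido, H. and Zhang, Y. (2019). Robust likelihood ratio tests for incomplete economic models. arXiv:1910.04610.

Kirichenko, A. and Grünwald, P. (2020). Minimax rates without the fixed sample size assumption. arXiv:2006.11170.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73, 13–22.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

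Ma, Y., Wang, H. and Jiang, X. (2025). Penalized weighted GEEs for high-dimensional longitudinal data with informative cluster size. arXiv:2501.00839.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory* 66, 2517–2532.

Nevalainen, J., Datta, S. and Oja, H. (2014). Inference on the marginal distribution of clustered data with informative cluster size. *Statistical Papers* 55, 71–92.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society* 82, 323–339.

Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

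Wang, L., Zhou, J. and Qu, A. (2012). Penalized generalized estimating equations for high-dimensional longitudinal data analysis. *Biometrics* 68, 353–360.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Annals of Statistics* 37, 2178–2201.

Williamson, J. M., Datta, S. and Satten, G. A. (2003). Marginal analyses of clustered data when cluster size is informative. *Biometrics* 59, 36–42.
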